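\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Pcon}{P_{\mathrm{con}}}
\newcommand{\Pers}{P_{\mathrm{ers}}}
\newcommand{\Ppair}{P_{\mathrm{pair}}}
\newcommand{\PUB}{P_{\mathrm{con}}^{\mathrm{UB}}}
\newcommand{\PLB}{P_{\mathrm{con}}^{\mathrm{LB}}}
\newcommand{\dlo}{d_{\min}^{\min}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}

\begin{document}

\title{A Short Proof of the Confusion Upper Bound\\
for Error-Bounded Block Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An error-bounded block decoder on the additive white Gaussian noise (AWGN)
channel fails either by erasing a block or by confusing it with another one.
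For disjoint spherical decision regions, and squared Euclidean distances
proportional to Hamming distances, Han et al.\ bounded the confusion rate from
above and thereby the erasure rate from below. We prove this theorem at full
strength by sliding a decision ball toward the sent codeword. The noise
density rises at every point of the ball, so no cap integrals, special
functions or derivatives are needed. The companion lower bound, which its
authors later restated as an estimate, is false in its original form: a binary
code with four words violates it. For equidistant constellations and block
error rates of at most $1/2$, we show that it holds for every codebook with
disjoint decision regions once it is multiplied by an explicit factor. No
positive constant can replace that factor.
\end{abstract}

\begin{IEEEkeywords}
Finite blocklength, undetected error, erasure, bounded-distance decoder
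\end{IEEEkeywords}

\section{Introduction}
The block error rate (BLER) of a short code adds up two events with different
consequences. After an erasure, the receiver knows that the block is lost.
After a confusion, it passes on a wrong block as if it were right. Protocols
above the physical layer usually plan for erasures only, so they depend on
confusions being rare.

Han et al.~\cite{Han25} quantified this for AWGN channels and decoders with
disjoint spherical decision regions. Their claim that confusions are rare
rests on an upper bound on the confusion rate~\cite[Thm.~3]{Han25}, which we
take as the main theorem. They also stated a lower
bound~\cite[Thm.~2]{Han25}, derived with an approximate count of neighboring
codewords. The extended version~\cite{Han26} keeps the former as a theorem
and presents the latter as an estimate.

In this work, we prove the upper bound in one paragraph, from the definitions
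and with no added hypothesis. The lower bound cannot be proved as stated, and
we give a counterexample. We then prove a corrected version for equidistant
constellations and BLER at most $1/2$. It loses an explicit factor in general,
and it implies the original inequality for the binary $(32,16)$ and $(62,32)$
setups with BLER $0.05$ that are plotted in~\cite{Han25}.

Sec.~\ref{sec:related} discusses earlier work and Sec.~\ref{sec:model} fixes
the model. Sec.~\ref{sec:bounds} contains the short proof, the counterexample
and the correction. Sec.~\ref{sec:sens} treats the dependence on power,
Sec.~\ref{sec:num} evaluates the constants, and Sec.~\ref{sec:concl}
concludes.

\section{Related Works}\label{sec:related}
The trade-off between erasures and undetected errors goes back to
Forney~\cite{Forney}; finite-blocklength bounds are given in~\cite{Sauter}.
Andrews and Dolinar~\cite{AD} analyzed the bounded-distance decoder on the
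AWGN channel by integrating spherical caps over the noise norm.

The proof of the upper bound in~\cite{Han25} uses such a cap integral. Its one
substantial step is that the pairwise confusion rate falls with the codeword
distance $D$. For this, \cite[App.~B]{Han25} differentiates under the integral
and argues that the cap angle falls with $D$. That derivative has the sign of
$w^2-D^2-R^2$, where $w\in(D-R,D+R)$ is the noise norm and $R$ the decision
radius. It thus changes sign within the range of integration, and a further
argument is needed. In~\cite{Han26}, the pairwise rate is written as a
non-central $\chi^2$ distribution function, its monotonicity is again a
separate lemma, and the rest of the proof is taken from~\cite{Han25}. The
extension to quadrature amplitude modulation~\cite{Chen} refers
to~\cite{Han25} for the monotonicity. It also gives a lower bound on the
average over random codebooks.

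The monotonicity itself is classical, and we claim no novelty for it. It
follows from Anderson's inequality~\cite{Anderson}, or from the monotonicity
of the generalized Marcum $Q$-function~\cite[Thm.~1]{SBZ}. Those results cover
all $D\geqslant0$, including balls that contain the origin. Our simplification
is to notice that disjoint decision regions exclude this case. The densities
can then be compared point by point, and neither result is needed. The final
sum over competing codewords is the same as in~\cite{Han25}.

For the lower bound, we count overlaps of Hamming balls. This is a standard
argument; see~\cite[Sec.~5]{BTW} for related counts of close pairs in codes
that exceed the Hamming bound. Linear programming bounds on distance
distributions and on sums of pairwise potentials are developed
in~\cite{ABL,CZ}. The step specific to the present problem is that disjointness
makes the pairwise confusion rate fall faster than Hamming spheres grow.

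\section{Decoding with Disjoint Decision Balls}\label{sec:model}
Let $\mathcal{M}\subset\mathbb{R}^\nu$ be a constellation of $M\geqslant2$
points. A codebook $\mathcal{X}\subseteq\mathcal{M}^n\subset\mathbb{R}^N$,
$N=\nu n$, has $M^k$ equally likely codewords, where $k\geqslant1$ and
$r=n-k$. As in~\cite[Eq.~(15)]{Han25}, the Euclidean distance and the Hamming
distance $d$ are related by
\begin{equation}\label{eq:dist}
\|\bx-\bx'\|^2=\Delta\,d(\bx,\bx'),\qquad \bx,\bx'\in\mathcal{M}^n .
\end{equation}
We use the notation of~\cite{Han26}; in~\cite{Han25}, $\Delta$ is written $E$
and $N=n$. Eq.~\eqref{eq:dist} says that the constellation is
\emph{equidistant}, as in binary phase-shift keying (BPSK), simplex or
orthogonal signaling.

The channel adds noise $\bw\sim\mathcal{N}(0,\sigma^2I_N)$, whose density
$\varphi$ is a decreasing function of the norm. For a BLER
$\varepsilon\in(0,1)$, define $R$ by $P(\|\bw\|\geqslant R)=\varepsilon$ and
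put $\rho=R/\sigma$. The decoder outputs the codeword at distance less than
$R$ from the received vector, and erases if there is none. List output is
excluded, which means that throughout the paper
\begin{equation}\label{eq:nolist}
\|\bx-\bx'\|\geqslant2R\quad\text{for all distinct }\bx,\bx'\in\mathcal{X}.
\end{equation}

Write $\bx'-\bx=D\bu$ with $\|\bu\|=1$. When $\bx$ is sent, the decoder
outputs $\bx'$ exactly if $\bw=D\bu+\bv$ with $\|\bv\|<R$. This has
probability
\begin{equation}\label{eq:pair}
\Ppair(D)=\int_{\|\bv\|<R}\varphi(D\bu+\bv)\,\mathrm{d}\bv ,
\end{equation}
which by rotational symmetry does not depend on $\bu$. The confusion and
erasure rates are
\begin{equation}\label{eq:con}
\Pcon=\frac1{M^k}\sum_{\bx\in\mathcal{X}}\;
\sum_{\bx'\in\mathcal{X}\setminus\{\bx\}}\Ppair(\|\bx'-\bx\|)
\end{equation}
and $\Pers=\varepsilon-\Pcon$.

\section{Bound Analysis}\label{sec:bounds}
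\subsection{Upper Bound on Confusions}
\begin{theorem}[{\cite[Thm.~3]{Han25}}]\label{th:ub}
Let $\dlo=\lceil4R^2/\Delta\rceil$. Under \eqref{eq:dist} and
\eqref{eq:nolist}, for every $\varepsilon\in(0,1)$,
\begin{equation}
\Pcon\leqslant\PUB\triangleq(M^k-1)\,\Ppair\Bigl(\sqrt{\Delta\dlo}\Bigr).
\end{equation}
\end{theorem}
\begin{proof}
Put $D_0=\sqrt{\Delta\dlo}\geqslant2R$, and let $D$ be the distance between
two distinct codewords. The integer $D^2/\Delta$ is at least $4R^2/\Delta$,
so $D\geqslant D_0$. For $\|\bv\|<R$,
\begin{multline}\label{eq:slide}
\|D\bu+\bv\|^2-\|D_0\bu+\bv\|^2\\
=(D-D_0)\bigl(D+D_0+2\langle\bu,\bv\rangle\bigr)\geqslant0 .
\end{multline}
Hence $\varphi(D\bu+\bv)\leqslant\varphi(D_0\bu+\bv)$, and integrating over
$\bv$ gives $\Ppair(D)\leqslant\Ppair(D_0)$. Each inner sum in \eqref{eq:con}
has $M^k-1$ such terms.
\end{proof}

For erasures, this gives $\Pers\geqslant\varepsilon-\PUB$. The proof works in
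any dimension $N$ and uses \eqref{eq:dist} only to obtain $D\geqslant D_0$. It
therefore also proves \cite[Thm.~2]{Han26} and \cite[Thm.~2]{Chen}. Moreover,
it applies to each sent codeword separately, and to any noise whose density is
a non-increasing function of the norm.

\subsection{Failure of the Stated Lower Bound}
For Gaussian noise, \eqref{eq:slide} also gives a rate of decay. Write
$p_i=\Ppair(\sqrt{\Delta i})>0$.

\begin{lemma}\label{lem:decay}
For any $D\geqslant D_0\geqslant2R$,
\begin{equation}
\Ppair(D)\leqslant e^{-(D^2-D_0^2)/(4\sigma^2)}\,\Ppair(D_0).
\end{equation}
In particular, for every $i\geqslant\dlo$,
\begin{equation}\label{eq:step}
p_{i+1}/p_i\leqslant e^{-\Delta/(4\sigma^2)}\leqslant e^{-\rho^2/i}.
\end{equation}
\end{lemma}
\begin{proof}
Since $2|\langle\bu,\bv\rangle|\leqslant2R\leqslant(D+D_0)/2$, the difference
in \eqref{eq:slide} is at least $(D^2-D_0^2)/2$. Insert this in the Gaussian
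density and integrate. For \eqref{eq:step}, use $\Delta i\geqslant4R^2$.
\end{proof}

Let $S_i=\binom ni(M-1)^i$ be the size of a Hamming sphere of radius $i$. Let
$T$ be the least integer with
\begin{equation}
V\triangleq S_0+\dots+S_T>M^r .
\end{equation}
Then $1\leqslant T\leqslant n$, and $2T$ is the quantity $d_{\min}^{\max}$
of~\cite{Han25}. The assertion of~\cite[Thm.~2]{Han25} is that $\Pcon$ is
always at least
\begin{equation}
\PLB\triangleq M^{-r}S_{2T}\,p_{2T}.
\end{equation}

\begin{proposition}\label{pr:false}
Use BPSK with symbols $\pm\sqrt{\Delta}/2$.
\begin{enumerate}
\item The code $\{0000,1100,1011,0111\}$ has $\Pcon<\PLB$ for every
$\varepsilon\leqslant1/2$ and every $\Delta$ that satisfies
\eqref{eq:nolist}.
\item For each $r\geqslant2$, there is a code of length $n=2^r$ and redundancy
$r$ with $\Pcon/\PLB\to2/(n-1)$ as $\Delta\to\infty$, for fixed $\varepsilon$
and $\sigma$.
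\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:false}.
\end{proof}

In~\cite{Han25}, $E$ denotes both the constant in \eqref{eq:dist} and the
codeword energy. In the first example every codeword has energy $\Delta$, so
it refutes the assertion under both readings.

\subsection{Corrected Lower Bound on Confusions}
\begin{theorem}\label{th:lb}
Assume \eqref{eq:dist}, \eqref{eq:nolist} and $\varepsilon\leqslant1/2$. Then
\begin{equation}
\Pcon\geqslant\gamma\,\PLB,\qquad \gamma\triangleq1-M^r/V>0 .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lb}.
\end{proof}

For erasures, this gives $\Pers\leqslant\varepsilon-\gamma\PLB$. The codes in
Proposition~\ref{pr:false}, part~2, show that no positive constant can replace
$\gamma$. They have $\gamma=1/(n+1)$, so at high power Theorem~\ref{th:lb} is
tight for them within the factor $2(n+1)/(n-1)$.

The same argument yields a test for the original inequality.

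\begin{corollary}\label{co:exact}
Put $\beta=N/(e\rho^2)$ and $\tau=\binom{2T}{T}S_{2T}/V^2$. Under the
assumptions of Theorem~\ref{th:lb},
\begin{equation}\label{eq:sharp}
\Pcon\geqslant\frac{\gamma}{\max\{\beta,\tau\}}\,\PLB .
\end{equation}
In particular, $\Pcon\geqslant\PLB$ if $\gamma\geqslant\max\{\beta,\tau\}$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

\section{Sensitivity of the Bounds to Power}\label{sec:sens}
Eq.~\eqref{eq:pair} also gives the behavior in power described
in~\cite[Thms.~4 and~6]{Han25}. For the lower bound we take
$\Delta\geqslant2R^2/T$. Outside this range no codebook satisfies
\eqref{eq:nolist}, because the minimum Hamming distance is at most $2T$ by the
Hamming bound.

\begin{theorem}\label{th:power}
Fix $(M,n,k,N,\sigma,\varepsilon)$. Put $\Delta_i=4R^2/i$ and
$\Delta_0=\infty$.
\begin{enumerate}
\item If $2T\leqslant n$, then $\PLB$ is strictly decreasing and convex in
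$\Delta$ on $[\Delta_{2T},\infty)$.
\item For each $i\geqslant1$, $\PUB$ is strictly decreasing and convex in
$\Delta$ on $[\Delta_i,\Delta_{i-1})$. At $\Delta_i$ it jumps up to
$(M^k-1)\Ppair(2R)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:power}.
\end{proof}

We do not treat the dependence on blocklength. The statements
of~\cite{Han25} on that subject are revised in~\cite{Han26}.

\section{Numerical Results}\label{sec:num}
Table~\ref{tab} evaluates Corollary~\ref{co:exact} for BPSK and
$\varepsilon=0.05$. Here $\rho^2$ is the $0.95$ quantile of $\chi^2_n$, namely
$9.49$, $46.19$ and $81.38$ for the three rows. The last column is the factor
in \eqref{eq:sharp}, rounded down.

\begin{table}[h]
\centering
\caption{Constants of the corrected lower bound}\label{tab}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{ccrcccc}
\toprule
$(n,k)$ & $T$ & $V$ & $\gamma$ & $\beta$ & $\tau$ & factor\\
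\midrule
$(4,2)$   & 1 & 5                & 0.200 & 0.155 & 0.480 & 0.41\\
$(32,16)$ & 5 & 242\,825         & 0.730 & 0.255 & 0.276 & 2.64\\
$(62,32)$ & 8 & 3\,941\,437\,837 & 0.728 & 0.280 & 0.226 & 2.59\\
\bottomrule
\end{tabular}
\end{table}

The first row has the parameters of the counterexample. The other two are the
setups of~\cite[Fig.~5]{Han25}. For these, every codebook that satisfies
\eqref{eq:nolist} has $\Pcon>2.5\,\PLB$, so the original inequality is valid
there.

\section{Conclusion and Outlooks}\label{sec:concl}
With disjoint decision balls, the confusion upper bound of Han et al.\ reduces
to the pointwise inequality \eqref{eq:slide}. Their lower bound fails in
general. For equidistant constellations and $\varepsilon\leqslant1/2$, it holds
up to the factor $\gamma$. We leave open the best factor for given $(M,n,k)$,
and a corresponding lower bound for constellations that are not equidistant.

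\appendices

\section{Proof of Proposition~\ref{pr:false}}\label{app:false}
\begin{proof}
Take the binary linear code whose $r\times2^r$ parity-check matrix contains
every nonzero column once, and one of them a second time. It has no word of
weight $1$ and exactly one of weight $2$. Since $1\leqslant2^r<1+n$, we have
$T=1$ and
\[
\PLB=\frac1n\binom n2p_2=\frac{n-1}2\,p_2 .
\]
Condition \eqref{eq:nolist} means $\dlo\leqslant2$, so \eqref{eq:step} applies
for all $i\geqslant2$. It gives
$1\leqslant\Pcon/p_2\leqslant1+2^ke^{-\Delta/(4\sigma^2)}$, which proves
part~2.

The code in part~1 is the case $r=2$. Its nonzero weights are $2,3,3$, so
\[
\Pcon=p_2+2p_3\leqslant\bigl(1+2e^{-\rho^2/2}\bigr)p_2,\qquad
\PLB=\tfrac32p_2 .
\]
In dimension $4$, $\varepsilon=e^{-\rho^2/2}(1+\rho^2/2)$. This decreases in
$\rho$ and equals $(1+\ln4)/4>1/2$ when $e^{-\rho^2/2}=1/4$. Hence
$\varepsilon\leqslant1/2$ forces $e^{-\rho^2/2}<1/4$, and $\Pcon<\PLB$.
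\end{proof}

\section{Proof of Theorem~\ref{th:lb}}\label{app:lb}
\begin{proof}
If $2T>n$, then $\PLB=0$. So assume $n\geqslant2T\geqslant2$. Let $A_i$ be
$M^{-k}$ times the number of ordered codeword pairs at Hamming distance $i$.
Then $A_0=1$ and $A_i=0$ for $0<i<\dlo$. With $q_i=S_ip_i$,
\begin{equation}\label{eq:shells}
\Pcon=\sum_{i\geqslant1}A_ip_i\geqslant\sum_{i=1}^{2T}\frac{A_i}{S_i}\,q_i .
\end{equation}

\emph{There are many close pairs.} Let $I_i$ be the size of the intersection
of two Hamming balls of radius $T$ whose centers are at distance $i$. Thus
$I_0=V$, and $I_i=0$ for $i>2T$. Fix $\bx$ and count the pairs $(\by,\bx')$ in
$\mathcal{M}^n\times\mathcal{M}^n$ with $d(\bx,\by)\leqslant T$ and
$d(\by,\bx')\leqslant T$. This gives $\sum_iS_iI_i=V^2$, so
$\tau_i\triangleq S_iI_i/V^2\leqslant1$.

Let $m(\by)$ be the number of codewords within Hamming distance $T$ of
$\by\in\mathcal{M}^n$. By the Cauchy--Schwarz inequality,
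\[
M^k\sum_{i=0}^{2T}A_iI_i=\sum_{\by}m(\by)^2\geqslant\frac{(M^kV)^2}{M^n}.
\]
Dividing by $M^kV^2$ and removing the term $i=0$ leaves
\begin{equation}\label{eq:count}
\sum_{i=1}^{2T}\frac{A_i}{S_i}\,\tau_i\geqslant\frac1{M^r}-\frac1V
=\frac{\gamma}{M^r}.
\end{equation}

\emph{The weights $q_i$ do not increase.} Equidistant points are affinely
independent, so $\nu\geqslant M-1$ and $N\geqslant n(M-1)$. For
$\dlo\leqslant i<2T$, Eq.~\eqref{eq:step} and $te^{-t}\leqslant1/e$ give
\begin{equation}\label{eq:ratio}
\begin{split}
\frac{q_{i+1}}{q_i}&\leqslant\frac{(n-i)(M-1)}{i+1}\,e^{-\rho^2/i}\\
&\leqslant\frac Ni\,e^{-\rho^2/i}\leqslant\frac N{e\rho^2}=\beta .
\end{split}
\end{equation}
To see that $\beta\leqslant1$, bound $P(\|\bw\|<R)$ by $\varphi(0)$ times the
volume of the ball, and use Stirling's inequality
$\Gamma(t+1)\geqslant\sqrt{2\pi t}\,(t/e)^t$:
\[
\frac12\leqslant1-\varepsilon\leqslant\frac{(\rho^2/2)^{N/2}}{\Gamma(N/2+1)}
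\leqslant\frac{\beta^{-N/2}}{\sqrt{\pi N}} .
\]
Since $N\geqslant2$, we have $\sqrt{\pi N}>2$, and so $\beta<1$.

Therefore $q_i\geqslant q_{2T}\geqslant\tau_iq_{2T}$ for every nonzero term on
the right of \eqref{eq:shells}. With \eqref{eq:count},
$\Pcon\geqslant\gamma M^{-r}q_{2T}=\gamma\PLB$.
\end{proof}

\section{Proof of Corollary~\ref{co:exact}}\label{app:exact}
\begin{proof}
Again assume $2T\leqslant n$. A word within distance $T$ of two words at
distance $2T$ agrees with both where they agree, and with each on exactly $T$
of the other positions. Hence $I_{2T}=\binom{2T}T$ and $\tau_{2T}=\tau$. For
$\dlo\leqslant i<2T$, Eq.~\eqref{eq:ratio} and $\beta<1$ give
$q_i\geqslant q_{2T}/\beta$. So
$q_i\geqslant\tau_iq_{2T}/\max\{\beta,\tau\}$ for all
$\dlo\leqslant i\leqslant2T$. Insert this in \eqref{eq:shells} and apply
\eqref{eq:count}.
\end{proof}

\section{Proof of Theorem~\ref{th:power}}\label{app:power}
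\begin{proof}
Let $f(s)=\Ppair(\sqrt s)$. On $[\Delta_i,\Delta_{i-1})$ we have $\dlo=i$, so
$\PUB=(M^k-1)f(i\Delta)$. Likewise, $\PLB$ is a positive multiple of
$f(2T\Delta)$. All these arguments of $f$ lie in $[4R^2,\infty)$, where $f$
strictly decreases by Lemma~\ref{lem:decay}. At $\Delta_i$, the argument in
$\PUB$ drops from $(i+1)\Delta_i$ to $i\Delta_i=4R^2$, which gives the jump.

For convexity, rescale so that $\sigma=1$. We use the usual symmetrization of
a Gaussian shift: averaging \eqref{eq:pair} over $\pm\bv$ gives
\[
f(s)=\int_{\|\bv\|<R}\varphi(\bv)\,e^{-s/2}c(s)\,\mathrm{d}\bv,\qquad
c(s)=\cosh(a\sqrt s),
\]
where $a=|\langle\bu,\bv\rangle|<R\leqslant\sqrt s/2$. The power series of $c$
in $s$ has nonnegative coefficients, so $c''\geqslant0$. Also,
$c'=a\sinh(a\sqrt s)/(2\sqrt s)\leqslant c/4$. Hence
\[
\bigl(e^{-s/2}c\bigr)''=e^{-s/2}\bigl(c/4-c'+c''\bigr)\geqslant0 ,
\]
and $f$ is an integral of convex functions.
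\end{proof}

\end{document}
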